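# Large-System Pre-Log of Joint Channel and Data Estimation for Randomly-Spread MIMO DS-CDMA: Optimality of Staggered Entry

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many degrees of freedom are gained by reusing decoded data as pilots, when the transmitters adapt their signaling to such a receiver. We consider a multiple-input multiple-output (MIMO) direct-sequence code-division multiple-access (DS-CDMA) uplink with i.i.d. Rayleigh block fading, no channel state information, and Gaussian spreading sequences that are redrawn in each symbol period and are independent of the inputs. The receiver decodes one symbol period at a time and estimates the channel from the preceding periods. We determine its large-system pre-log, maximized over all input distributions under an average power constraint, for every load, every number $N$ of receive antennas, and every coherence time $T\ge2$. With at least $N$ streams per chip, the pre-log is

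$$N\Big(1-\frac NT\Big)+\frac{N^3}{(N+1)T}\Big(1-\frac1N\Big)^{T-1}.$$

It is attained by letting the streams enter each fading block in geometrically shrinking batches, each stream sending one pilot. At the same load, if equal-power Gaussian streams all start together and their number is optimized, decoder feedback gains no pre-log over one-shot channel estimation. For $N=T\to\infty$, the pre-logs of one-shot estimation, of joint estimation with staggered entry, and of the sum capacity are asymptotically $N/4$, $N/e$, and $N/2$. The bounds are uniform in the spreading factor, and the replica method is not used.

## I. Introduction

A MIMO DS-CDMA receiver with no channel state information (CSI) has to learn one channel vector for every transmit antenna in the system. Pilot symbols serve this purpose but carry no data. A standard remedy is to return decoded data to the channel estimator, where they act as further pilots. This architecture is called joint channel estimation, multiuser detection, and decoding (CE-MUDD).

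Takeuchi, Vehkaperä, Tanaka, and Müller [1] gave an information-theoretic formulation of joint CE-MUDD for randomly-spread systems, based on the successive decoding strategy of [2], [3]. The symbol periods of a fading block are decoded in order, each with the linear minimum mean-squared error (LMMSE) channel estimate obtained from the earlier ones. Using the replica method, they compared this receiver with one-shot receivers, whose channel estimates come from pilots alone, and found substantial gains at moderate signal-to-noise ratio (SNR). In their analysis all users transmit constant-modulus symbols throughout the block, and power allocation over time is left open. Related large-system analyses are [4], for linear receivers, and [5], for MIMO channels without spreading.

Without spreading, decoder feedback cannot improve the best pre-log, that is, the coefficient of $\ln\mathrm{SNR}$ in the rate, because one-shot training already attains the capacity pre-log [6], [7]. The high-SNR benefit of processing pilots and data jointly is then a power offset [8]. One might expect the same with spreading, and equal-power Gaussian signaling with a common start supports this expectation (Proposition 3).

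A receiver with decoder feedback, however, does not need all users to start together. We therefore ask: *when should each user start, and what is the largest pre-log that joint CE-MUDD can reach with any signaling?*

We answer this question for the channel of [1], in the large-system limit and for inputs independent of the spreading sequences. The mechanism is the following. A stream with an unknown channel occupies one chip dimension on all $N$ receive antennas. A stream with a known channel occupies only $1/N$ of a chip dimension. When $\lambda$ streams per chip are sending data, there is thus room for $1-\lambda/N$ new streams per chip to send a pilot. We prove that this admission rule, with a modification in the first two symbol periods, is optimal. No power profile, superimposed pilot, or cooperation between transmitters gives a larger pre-log. Table I summarizes the consequences.

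**Table I.** Large-system pre-log divided by $N$, for at least $N$ streams per chip and $N=T\to\infty$.

| Receiver | Signaling | Limit |
|---|---|---|
| one-shot CE-MUDD | optimal | $1/4$ |
| joint CE-MUDD | equal-power Gaussian, common start, best number of streams | $1/4$ |
| joint CE-MUDD | optimal (staggered entry) | $1/e$ |
| optimal joint decoding | optimal | $1/2$ |

Letting some users send pilots while others send data is not a new idea. It underlies the semi-orthogonal pilot design of Zhang *et al.* [9] for massive MIMO. The contributions here are the optimal schedule and the matching converse, for which we know of no precedent.

The converse passes from mutual information to a sequence of assignment problems and uses their dual variables to build a potential function. The link between high-SNR log-determinants and assignment problems is known; see, e.g., [10]. For achievability we use the Jacobian method of Koliander *et al.* [11], which combines Bézout's theorem with subharmonicity, and make its constants uniform in the spreading factor.

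Sections II and III define the channel and the receivers. Section IV states the results and derives the main one from three lemmas. Section V gives numerical values, and Section VI concludes. The remaining proofs are in the appendices.

### A. Notation

Logarithms are natural, $x^+=\max\{x,0\}$, and $\ln^+x=(\ln x)^+$. For symbol periods, $[a,b]$ and $[a,b)$ are intervals of integers, and $u_{\mathcal E}=\{u_s:s\in\mathcal E\}$. Entropy and differential entropy are denoted by $\mathsf H$ and $\mathsf h$. A standard Gaussian variable has law $\mathcal{CN}(0,1)$. The letter $c$ denotes constants that may change from line to line and depend only on $N$, $T$, and an upper bound on the load $\alpha$.

## II. MIMO DS-CDMA Channel

There are $K$ users with $M$ antennas each, and every transmit antenna has its own spreading sequence of length $L$. We call the $J=KM$ transmit antennas *streams* and $\alpha=J/L$ the *load*. In symbol period $t\in[1,T]$ of a fading block, with $T\ge2$, the receiver observes

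$$Y_t=A_tH+Z_t\in\mathbb C^{L\times N},\qquad A_t=\frac1{\sqrt L}S_t\,\mathrm{diag}(u_t).\tag{1}$$

The spreading matrices $S_t\in\mathbb C^{L\times J}$, the channel matrix $H\in\mathbb C^{J\times N}$, and the noise matrices $Z_t$ have mutually independent standard Gaussian entries, drawn anew in each block. The $j$th row of $H$ is $h_j$. The receiver knows $S=(S_1,\dots,S_T)$ but not $H$. We write $A_{\mathcal E}$ for the matrix obtained by stacking $A_s$, $s\in\mathcal E$.

An *input* is a random array $U=(u_{t,j})\in\mathbb C^{T\times J}$, independent of $(S,H,Z)$, with

$$\sum_{t,j}\mathbb E|u_{t,j}|^2\le JT\rho .\tag{2}$$

This is the model of [1], with $\rho=P/(MN_0)$ in the notation used there, except that the symbols need not be independent or of constant modulus.

## III. Receivers

For disjoint sets $\mathcal P,\mathcal D\subset[1,T]$ with $\mathcal D\neq\emptyset$, put $\mathcal E=\mathcal P\cup\mathcal D$ and

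$$R(\mathcal D|\mathcal P)=I(u_{\mathcal D};Y_{\mathcal D}\mid u_{\mathcal P},Y_{\mathcal P},S)=I(u_{\mathcal D};Y_{\mathcal E}\mid u_{\mathcal P},S).\tag{3}$$

The second equality holds because $u_{\mathcal D}$ and $Y_{\mathcal P}$ are independent given $(u_{\mathcal P},S)$.

### A. Joint CE-MUDD

In stage $t$, the symbols of the periods $[1,t)$ have been decoded. The posterior law of $H$ is then Gaussian and is described by the LMMSE estimate and its error covariance. The receiver decodes period $t$ from this posterior and $Y_t$. Its best spectral efficiency, in nats per chip, is

$$C_{\rm joint}=\sup_U\frac1{LT}\sum_{t=1}^TR_t,\qquad R_t=R(\{t\}\,|\,[1,t)).\tag{4}$$

The sum is the rate of joint CE-MUDD based on LMMSE channel estimation in [1, Sec. III-A]. For independent symbols it is achieved by coding each period across fading blocks.

**Remark 1.** Suppose that a variable $\Theta$ is revealed to the receiver, with $(\Theta,U)$ independent of $(S,H,Z)$. This cannot increase $R_t$, since $\Theta$ and $Y_t$ are independent given $u_t$ and the conditioning variables of $R_t$. Hence an upper bound on (4) covers all placements of pilots, superimposed pilots, and time sharing. By data processing, it also covers the receivers of [1] that discard part of the error covariance.

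### B. One-Shot CE-MUDD and Optimal Joint Decoding

The one-shot receiver estimates the channel from the first $\tau$ periods only. We allow it the full error covariance and optimal detection:

$$C_{\rm one}=\max_{0\le\tau<T}\ \sup_U\frac1{LT}\sum_{t>\tau}R(\{t\}\,|\,[1,\tau]).\tag{5}$$

As a yardstick we use the sum capacity

$$C_{\rm opt}=\sup_U\frac1{LT}R([1,T]\,|\,\emptyset).\tag{6}$$

The suprema permit the transmitters to cooperate. All our lower bounds use independent symbols of power at most $\rho$, so the results also hold without cooperation and under per-stream power constraints.

## IV. Main Results

**Definition 1.** A spectral efficiency $C$ *has pre-log* $\chi$ if, for all $L$, $J$, and $\rho\ge16$,

$$\Big(\chi-\frac cL\Big)\ln\rho-c\ \le\ C\ \le\ \chi\ln\rho+c\ln\ln\rho .\tag{7}$$

Since $c$ does not depend on $L$, the ratio $C/\ln\rho$ tends to $\chi$ at fixed load however $L$ and $\rho$ tend to infinity. In particular, the large-system limit may be taken first, as in [1].

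### A. Joint CE-MUDD

Define

$$\lambda_1=\lambda_2=\frac{2N}{N+1},\qquad \lambda_{t+1}=\lambda_t+1-\frac{\lambda_t}N\quad(t\ge2).\tag{8}$$

Explicitly, $\lambda_t=N-\frac{N^2}{N+1}(1-\frac1N)^{t-1}$ for $t\ge2$. The sequence is nondecreasing and bounded by $N$.

**Proposition 1.** *For all $N\ge1$, $T\ge2$, and $\alpha>0$, $C_{\rm joint}$ has pre-log*

$$\chi_{\rm joint}=\frac1T\sum_{t=1}^{T-1}\min\{\alpha,\lambda_t\}.\tag{9}$$

*For $\alpha\ge N$,*

$$\chi_{\rm joint}=N\Big(1-\frac NT\Big)+\frac{N^3}{(N+1)T}\Big(1-\frac1N\Big)^{T-1}.\tag{10}$$

*The pre-log is attained when streams $1,\dots,k_t$ send independent $\mathcal{CN}(0,\rho)$ symbols in period $t$ and the others are silent, where*

$$k_1=k_2=\min\Big\{J,\Big\lfloor\frac{2NL}{N+1}\Big\rfloor\Big\},\qquad k_t=\min\Big\{J,\ k_{t-1}+L-\Big\lceil\frac{k_{t-1}}N\Big\rceil\Big\}\quad(t\ge3).\tag{11}$$

*The first symbol of each stream may be a pilot.*

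The proof is given in Section IV-D. At the level of the pre-log, Proposition 1 settles the temporal power allocation problem for the receiver (4): an on–off allocation is optimal. The schedule does not depend on $T$.

### B. Comparison with the Other Receivers

**Proposition 2.** *$C_{\rm one}$ and $C_{\rm opt}$ have pre-logs*

$$\chi_{\rm one}=\max_{1\le\tau<T}\Big(1-\frac\tau T\Big)\min\Big\{\alpha,\ N,\ \frac{N(\tau+1)}{N+1}\Big\},\tag{12}$$

$$\chi_{\rm opt}=\Big(1-\frac1T\Big)\min\Big\{\alpha,\ \frac{NT}{N+T-1}\Big\}.\tag{13}$$

Formula (13) is the value suggested by counting equations and unknowns. Similar counts appear in [11], [12] for other noncoherent models.

**Proposition 3.** *Let $k=xL\le J$ streams send independent $\mathcal{CN}(0,\rho)$ symbols in all periods, and let the others be silent. Then $(LT)^{-1}\sum_tR_t$ has pre-log*

$$\frac1T\sum_{t=2}^T\min\{x,\ N,\ N(t-x)^+\}.\tag{14}$$

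*If $\alpha\ge N$, the maximum of (14) over real $x\in[0,\alpha]$ equals $\chi_{\rm one}$.*

Both propositions are proved in Appendix E. Table I follows from (10), (12), (13), and Proposition 3. For $\alpha\ge N$ and $T\ge2N$, (12) equals $N(1-N/T)$, so the second term of (10) is exactly the pre-log gained by decoder feedback.

### C. LMMSE Detector

Most of the gain survives with linear processing. Suppose that the channel estimator forwards only the estimate and error variance of each stream. Each stream is detected by the LMMSE detector of [1], [4] and decoded separately, and the decoded symbols are returned to the channel estimator. Let $C_{\rm L}$ be the sum of $\mathbb E\ln(1+\mathrm{SINR}_{t,j})$ over all data symbols, divided by $LT$, where $\mathrm{SINR}_{t,j}$ is the signal-to-interference-plus-noise ratio at the detector output. This rate is achievable with Gaussian symbols [7], [13].

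**Proposition 4.** *For fixed $L$ and $J$, there is a staggered schedule with one pilot per stream for which*

$$\liminf_{\rho\to\infty}\frac{C_{\rm L}}{\ln\rho}\ \ge\ \chi_{\rm joint}-\frac1T-\frac TL .$$

The proof is in Appendix E.

### D. Derivation of Proposition 1

Put $\ell=\lceil\ln\rho\rceil$, and define the *levels* of an input by

$$q_{t,j}=\lceil\ln^+|u_{t,j}|^2\rceil,\qquad p_{t,j}=\min\{q_{t,j},\ell\}.\tag{15}$$

The following definitions apply to any real array $p$ with entries between $0$ and $\ell$.

An *assignment* to a set $\mathcal E$ of periods places each stream in at most one period of $\mathcal E$, with at most $L$ streams per period. Placing stream $j$ in period $s$ has weight $p_{s,j}$. Let $\kappa_{\mathcal E}$ be the largest total weight. It is nondecreasing in $\mathcal E$, and $\kappa_{\mathcal E}\le\ell\min\{J,|\mathcal E|L\}$. For a nonnegative vector $\sigma=(\sigma_s)$, put

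$$b_j^{\mathcal E}(\sigma)=\max_{s\in\mathcal E}(p_{s,j}-\sigma_s)^+,\qquad g_{\mathcal E}(\sigma)=L\sum_{s\in\mathcal E}\sigma_s+\sum_jb_j^{\mathcal E}(\sigma),\tag{16}$$

with $b_j^\emptyset=0$. Linear programming duality and the total unimodularity of bipartite incidence matrices [14] give

$$\kappa_{\mathcal E}=\min_{\sigma\ge0}g_{\mathcal E}(\sigma).\tag{17}$$

There is a minimizer with all $\sigma_s\le\ell$. One may think of $e^{\sigma_s}$ as the interference power in period $s$, the analogue of the decoupled noise variance in [1].

For $\mathcal E=\mathcal P\cup\mathcal D$, define

$$d_j(\sigma)=\sum_{t\in\mathcal D}(p_{t,j}-\sigma_t)^++b_j^{\mathcal P}(\sigma)-b_j^{\mathcal E}(\sigma)\ \ge0,\tag{18}$$

$$f(\mathcal D|\mathcal P)=\min_{\sigma\ge0}\Big\{\sum_jd_j(\sigma)+N\big(g_{\mathcal E}(\sigma)-\kappa_{\mathcal E}\big)\Big\}.\tag{19}$$

Two choices of $\sigma$ give elementary bounds. A minimizer of $g_{\mathcal E}$ satisfies $\sum_jb_j^{\mathcal E}\le\kappa_{\mathcal E}$, and hence

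$$f(\mathcal D|\mathcal P)\le|\mathcal D|\,\kappa_{\mathcal E},\qquad f(\mathcal D|\emptyset)\le(|\mathcal D|-1)\,\kappa_{\mathcal D}.\tag{20}$$

A minimizer of $g_{\mathcal P}$, extended by $\sigma_t=\ell$ for $t\in\mathcal D$, makes every $d_j$ zero, and hence

$$f(\mathcal D|\mathcal P)\le N\big(|\mathcal D|L\ell+\kappa_{\mathcal P}-\kappa_{\mathcal E}\big).\tag{21}$$

The first lemma reduces the converse to a deterministic problem.

**Lemma 1.** *For every input and $\rho\ge16$, $R(\mathcal D|\mathcal P)\le\mathbb E f(\mathcal D|\mathcal P)+cL\ln\ln\rho$.*

*Proof:* See Appendix B. ∎

The bounds (20) and (21) do not suffice for Proposition 1. A period may be overloaded, wholly or only at its lower power levels, with signals that are resolved later and then serve as pilots. The schedule (11) does this in period 1. The next lemma shows that no further use of this device pays.

**Lemma 2.** *Let $f_t=f(\{t\}|[1,t))$. For every array $p$ with entries between $0$ and $\ell$, and every $t\le T$,*

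$$\sum_{s=1}^tf_s\le L\ell\sum_{s=1}^{t-1}\lambda_s .$$

*Proof:* See Appendix C. ∎

For achievability, let each $u_{s,j}$ be either identically zero or equal to $\sqrt\rho\,v_{s,j}$, with independent standard Gaussian $v_{s,j}$. In the latter case stream $j$ is *active* in period $s$.

**Lemma 3.** *Let $\mathcal K$ be the set of streams active in some period of $\mathcal E$. Let $\mathcal G_1,\dots,\mathcal G_N$ be disjoint groups of streams that are active in every period of $\mathcal D$. Suppose that for each $i$ there is a map $\phi_i:\mathcal K\to\mathcal E$ such that*

1. *stream $j$ is active in period $\phi_i(j)$;*
2. *$\phi_i(\mathcal G_i)\subset\mathcal P$;*
3. *$|\phi_i^{-1}(s)|\le L$ for $s\in\mathcal P$, and $|\phi_i^{-1}(s)|\le L-|\mathcal G_i|$ for $s\in\mathcal D$.*

*Then, for $\rho\ge1$,*

$$R(\mathcal D|\mathcal P)\ge|\mathcal D|\sum_i|\mathcal G_i|\ln\rho-cL .$$

*The bound remains valid if the symbols of the streams outside the groups are revealed to the receiver.*

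*Proof:* See Appendix D. ∎

If $\mathcal P\ne\emptyset$ and the same $k$ streams are active throughout $\mathcal E$, the maps $\phi_i$ exist whenever

$$|\mathcal G_i|\le L,\qquad k+|\mathcal D||\mathcal G_i|\le|\mathcal E|L\qquad\text{for all }i.\tag{22}$$

Indeed, place $\mathcal G_i$ in one period of $\mathcal P$ and distribute the other streams over the remaining places.

*Proof of Proposition 1:* By (20), $f_t\le J\ell$. Apply Lemma 2 up to the last $t\le T$ with $\lambda_{t-1}\le\alpha$, or with $t=1$ if there is none. Use $f_t\le J\ell$ for the later stages. Since $\lambda_t$ is nondecreasing, this gives $\sum_tf_t\le L\ell\,T\chi_{\rm joint}$ for every array of levels. Lemma 1 and $\ell\le\ln\rho+1$ yield the upper bound in (7).

For the lower bound, consider (11). The map $k\mapsto k+L-\lceil k/N\rceil=L+\lfloor k(1-1/N)\rfloor$ is nondecreasing and fixes $NL$. Induction gives

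$$k_{t-1}\le k_t\le NL,\qquad k_t\ge L\min\{\alpha,\lambda_t\}-t.\tag{23}$$

In stage $t\ge2$, split the first $k_{t-1}$ streams into $N$ groups of size at most $\lceil k_{t-1}/N\rceil\le L$.

For $t=2$, (22) holds because $k_2+\lceil k_2/N\rceil=\lceil k_2(N+1)/N\rceil\le2L$.

For $t\ge3$, let every $\phi_i$ distribute the first $k_2\le2L$ streams over periods 1 and 2, and send each later stream to the period in which it enters. The conditions of Lemma 3 follow from (11).

Thus $R_t\ge k_{t-1}\ln\rho-cL$ for all $t\ge2$, even if the first symbols are pilots. Summing and using (23) proves (9).

Finally, put $\Phi_t=\sum_{s<t}\lambda_s$. Induction on (8) gives

$$\lambda_t=t-\Phi_t/N\qquad(t\ge2).\tag{24}$$

For $\alpha\ge N$ we obtain $T\chi_{\rm joint}=\Phi_T=N(T-\lambda_T)$, which is (10). ∎

## V. Numerical Results

Table II evaluates the formulas at $T=20$, the coherence time used in [1].

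**Table II.** Pre-logs for $T=20$ and $\alpha\ge N$.

| $N$ | $\chi_{\rm one}$ (also the best common start) | $\chi_{\rm joint}$ | $\chi_{\rm opt}$ |
|---|---|---|---|
| 1 | 0.95 | 0.95 | 0.95 |
| 8 | 4.80 | 5.02 | 5.63 |
| 20 | 5.24 | 7.19 | 9.74 |
| 64 | 5.42 | 8.70 | 14.65 |
| $\to\infty$ | 5.50 | 9.55 | 19.00 |

Staggered entry gains about 5% for $N=8$, 37% for $N=20$, and 61% for $N=64$. For $N=20$, the optimal number of active streams per chip runs through $1.90,\ 1.90,\ 2.81,\ 3.67,\dots$ and reaches $12.43$ in period 19. The gap between the last two columns is the cost of ignoring later symbol periods when decoding the current one. By Proposition 1, no choice of input closes it.

## VI. Conclusions

We have determined the large-system pre-log of joint CE-MUDD over all inputs that are independent of the Gaussian spreading sequences. The optimal signaling admits streams gradually, each with a single pilot. At high load, this turns a receiver with no pre-log advantage under an equal-power Gaussian common start into one whose advantage grows linearly in $N=T$. Linear detection loses at most $1/T$, apart from a rounding term that vanishes for large $L$.

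The results concern high SNR and require constellations that grow with the SNR. They do not identify the best schedule for a fixed constellation, and they do not cover designed spreading sequences.

## Appendix A: Two Facts on Gaussian Determinants

**Lemma 4.** *(a) Let $P$ be a complex polynomial in independent standard Gaussian variables, and let $P_0$ be obtained by setting some of the variables to zero. Then $\mathbb E\ln|P|^2\ge\mathbb E\ln|P_0|^2$.*

*(b) If $G$ is an $n\times n$ standard Gaussian matrix with $n\le L$, then $\mathbb E\ln|\det(G/\sqrt L)|^2\ge-2L$. A standard Gaussian scalar $v$ satisfies $\mathbb E\ln|v|^2\ge-1$.*

*Proof:* (a) Write $P=P(x,y)$, where $x$ collects the variables to be set to zero. The function $z\mapsto\ln|P(zx,y)|$ is subharmonic, so its mean over $|z|=1$ is at least $\ln|P(0,y)|$. For $|z|=1$, the pair $(zx,y)$ has the law of $(x,y)$.

(b) The variable $|\det G|^2$ is a product of independent Gamma variables of shapes $1,\dots,n$. The one of shape $i$ has logarithmic mean $\psi(i)\ge\ln i-1$, where $\psi$ is the digamma function. The terms $\ln(i/L)-1$ are negative for $i\le L$, so the expectation is at least $\sum_{i=1}^L(\ln(i/L)-1)\ge-2L$. The scalar claim is $\psi(1)\ge-1$. ∎

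## Appendix B: Proof of Lemma 1

### A. Revealing the Levels

We have $0\le q_{t,j}-p_{t,j}\le1+|u_{t,j}|^2/\rho$. By (2),

$$\mathbb E\sum_{t,j}(q_{t,j}-p_{t,j})\le2JT.\tag{25}$$

A nonnegative integer variable of mean $\mu$ has entropy at most $1+\ln(1+\mu)$. By concavity,

$$\mathsf H(q)\le JT(1+\ln(\ell+3))\le cL\ln\ln\rho .$$

Put $W=(q,u_{\mathcal P})$, $x_{s,j}=u_{s,j}h_j$, and $X=\{x_{s,j}:s\in\mathcal E,\ j\le J\}$. Given $(U,S)$, the columns of $Y_{\mathcal E}$ are independent Gaussian vectors. Therefore

$$R(\mathcal D|\mathcal P)\le\mathsf H(q)+I(X;Y_{\mathcal E}|W,S)-N\,\mathbb E\ln\det(I+A_{\mathcal E}^HA_{\mathcal E}).\tag{26}$$

### B. The Determinant

Fix $U$, and take an optimal assignment that uses only pairs with $p_{s,j}\ge1$. These pairs satisfy $|u_{s,j}|^2\ge e^{p_{s,j}-1}$. Let $n_s\le L$ be the number of streams placed in period $s$.

Consider the minor of $A_{\mathcal E}$ formed by the assigned columns and the first $n_s$ rows of each period $s$. By the Cauchy–Binet formula, its squared modulus is at most $\det(I+A_{\mathcal E}^HA_{\mathcal E})$. Setting the chips of each stream to zero outside its assigned period makes this submatrix block diagonal. Since $S$ is independent of $U$, Lemma 4 gives

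$$\mathbb E[\ln\det(I+A_{\mathcal E}^HA_{\mathcal E})\mid U]\ge\kappa_{\mathcal E}-3LT.\tag{27}$$

### C. Decoupling

Let $\sigma$ attain the minimum in (19). It is a function of $W$. Give the receiver the additional single-stream observations

$$\underline y_{s,j}=e^{-\sigma_s/2}x_{s,j}+\underline z_{s,j},\qquad s\in\mathcal E,$$

with independent standard Gaussian noise. Let $\underline Y_s$ and $\underline Z_s$ be the corresponding $J\times N$ matrices. The channels of the different streams are parallel, so

$$I(X;Y_{\mathcal E}|W,S)\le\sum_jI(x_{\mathcal E,j};\underline y_{\mathcal E,j}|W)+I(X;Y_{\mathcal E}|\underline Y,W,S).\tag{28}$$

Given $W$, each entry of

$$Y_s-L^{-1/2}e^{\sigma_s/2}S_s\underline Y_s=Z_s-L^{-1/2}e^{\sigma_s/2}S_s\underline Z_s$$

has variance $1+\alpha e^{\sigma_s}$. The Gaussian bound on entropy gives

$$I(X;Y_{\mathcal E}|\underline Y,W,S)\le NL\,\mathbb E\sum_{s\in\mathcal E}\sigma_s+cL.\tag{29}$$

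### D. A Single Stream

Fix $j$ and a value of $W$. For the moment, evaluate $d_j$, $b_j^{\mathcal P}$, and $b_j^{\mathcal E}$ with $q$ in place of $p$. We claim that

$$I(x_{\mathcal E,j};\underline y_{\mathcal E,j})\le d_j+Nb_j^{\mathcal E}+c.\tag{30}$$

Put $\theta_s=e^{-\sigma_s/2}u_{s,j}$ and $a_s=(q_{s,j}-\sigma_s)^+$. The vector $\theta_{\mathcal P}$ is known. A unitary transformation therefore reduces the observations in $\mathcal P$ to pure noise and one observation with coefficient $\theta_0=\|\theta_{\mathcal P}\|$. Put $a_0=b_j^{\mathcal P}$. We are left with

$$\underline y_r=\theta_rh_j+\underline z_r,\qquad r\in\{0\}\cup\mathcal D,$$

where the index $0$ is omitted if $\mathcal P=\emptyset$. By (15), $|\theta_r|^2\le Te^{a_r}$, and $|\theta_r|^2\ge e^{a_r-1}$ whenever $a_r>0$.

Let $*$ be an index that maximizes $a_r$. Then $a_*=b_j^{\mathcal E}$ and $\sum_{r\ne*}a_r=d_j$. If $a_*=0$, all observations have bounded variance and (30) follows.

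Otherwise, for $r\ne*$, put $w_r=e^{a_*/2}\theta_r/\theta_*$, and let $\hat w_r$ be a nearest Gaussian integer. Since $|w_r|^2\le eTe^{a_r}$, we have $\mathsf H(\hat w)\le d_j+c$. Moreover,

$$\underline y_r-\hat w_re^{-a_*/2}\underline y_*=(w_r-\hat w_r)e^{-a_*/2}\theta_*h_j+\underline z_r-\hat w_re^{-a_*/2}\underline z_*$$

has second moment at most $c$, while each of the $N$ entries of $\underline y_*$ has second moment at most $ce^{a_*}$. Given $\hat w$, this change of variables has determinant one. Thus

$$\mathsf h(\underline y)\le\mathsf H(\hat w)+\mathsf h(\underline y|\hat w)\le d_j+Na_*+c,$$

which proves (30).

Replacing $q$ by $p$ changes the right-hand side of (30) by at most $c\sum_s(q_{s,j}-p_{s,j})$. By (25), the total expected change is at most $cL$. Substituting (27)–(30) into (26) and using (16) gives

$$R(\mathcal D|\mathcal P)\le\mathbb E\Big[\sum_jd_j(\sigma)+N\big(g_{\mathcal E}(\sigma)-\kappa_{\mathcal E}\big)\Big]+cL\ln\ln\rho .$$

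This is the claim. ∎

## Appendix C: Proof of Lemma 2

By homogeneity we may take $\ell=1$. Write $\kappa_t=\kappa_{[1,t]}$, $g_t=g_{[1,t]}$, and $F_t=\sum_{s\le t}f_s$. For each $t$, choose a minimizer $\sigma^{(t)}$ of $g_t$ with entries between $0$ and $1$, and put

$$m_t=\max_{s\le t}\sigma_s^{(t)} .$$

By (20), $f_1=0$, which proves the case $t=1$. Fix $t\ge2$. Summing (21) over stages $2,\dots,t-1$ gives $F_{t-1}\le N((t-2)L+\kappa_1-\kappa_{t-1})$. Equivalently,

$$B:=\kappa_{t-1}+L-\kappa_1\le(t-1)L-F_{t-1}/N.\tag{31}$$

For $\sigma=(\sigma_1,\dots,\sigma_t)\ge0$, write $a_j=(p_{t,j}-\sigma_t)^+$ and $b_j=b_j^{[1,t)}(\sigma)$. Then

$$d_j=\min\{a_j,b_j\},\qquad g_t(\sigma)=g_{t-1}(\sigma)+L\sigma_t+\sum_j(a_j-b_j)^+ ,\tag{32}$$

where $g_{t-1}$ ignores the last coordinate.

### A. The Cost of Interference

We first show that every $\sigma\ge0$ satisfies

$$\sum_jd_j\le B+\big(g_{t-1}(\sigma)-\kappa_{t-1}\big)-L\mu,\qquad\mu=\min\{1,\max_{s\le t}\sigma_s\}.\tag{33}$$

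The right-hand side equals $g_{t-1}(\sigma)+L-\kappa_1-L\mu$.

Suppose that the largest $\sigma_s$ occurs at some $s<t$. Then $\sum_jd_j\le\sum_jb_j\le g_{t-1}(\sigma)-L\mu$, and (33) follows from $\kappa_1\le L$.

Suppose instead that it occurs at $s=t$. Then $a_j\le1-\mu$ for all $j$. Choose a set $\mathcal J$ of at most $L$ streams with $\sum_{j\in\mathcal J}p_{1,j}=\kappa_1$. Since $b_j\ge p_{1,j}-\sigma_1$, we have $\sum_{j\in\mathcal J}b_j\ge\kappa_1-L\sigma_1$. Using $d_j\le a_j$ on $\mathcal J$ and $d_j\le b_j$ elsewhere, we obtain

$$\sum_jd_j\le L(1-\mu)+\sum_jb_j+L\sigma_1-\kappa_1\le L(1-\mu)+g_{t-1}(\sigma)-\kappa_1 .$$

This proves (33).

### B. Two Bounds on $f_t$

Put $\varepsilon=g_{t-1}(\sigma^{(t)})-\kappa_{t-1}$. Taking $\sigma=\sigma^{(t)}$ in (19) and using (33) gives

$$f_t\le B+\varepsilon-Lm_t.\tag{34}$$

Next take $\sigma'=(\sigma^{(t-1)},\ \sigma_t^{(t)}+m_{t-1})$. Let $a_j,b_j$ refer to $\sigma^{(t)}$, and let $a_j',b_j'$ refer to $\sigma'$. Since $\sigma_s^{(t-1)}\le m_{t-1}\le\sigma_s^{(t)}+m_{t-1}$ for $s<t$,

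$$a_j'=(a_j-m_{t-1})^+,\qquad b_j'\ge(b_j-m_{t-1})^+ .$$

Hence $(a_j'-b_j')^+\le(a_j-b_j)^+$. Apply (32) to $\sigma'$ and to $\sigma^{(t)}$, and subtract. As $g_{t-1}(\sigma')=\kappa_{t-1}$, we find

$$g_t(\sigma')-\kappa_t\le Lm_{t-1}-\varepsilon .$$

For $\sigma'$, the number $\mu$ in (33) is at least $m_{t-1}$. Therefore (19) gives

$$f_t\le B-Lm_{t-1}+N(Lm_{t-1}-\varepsilon).\tag{35}$$

Adding $N$ times (34) to (35) eliminates $\varepsilon$:

$$f_t\le B+\frac{N-1}{N+1}Lm_{t-1}-\frac N{N+1}Lm_t.\tag{36}$$

### C. The Potential

Define

$$V_t=\frac{F_t}L+\frac N{N+1}m_t .$$

Since $\frac{N-1}{N+1}=(1-\frac1N)\frac N{N+1}$, inequalities (31) and (36) combine into

$$V_t\le\Big(1-\frac1N\Big)V_{t-1}+t-1\qquad(t\ge2).$$

We have $V_1\le N/(N+1)$, and so $V_2\le2N/(N+1)=\Phi_2$. By (24), which depends only on (8), $\Phi_t=(1-1/N)\Phi_{t-1}+t-1$ for $t\ge3$. Induction gives $F_t/L\le V_t\le\Phi_t$ for all $t\ge2$. ∎

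## Appendix D: Proof of Lemma 3

Let $k=|\mathcal K|$ and $\mathcal G=\bigcup_i\mathcal G_i$. Let $\xi$ collect the variables $h_{j,i}$ for $j\in\mathcal K$, $i\le N$, and $v_{t,j}$ for $t\in\mathcal D$, $j\in\mathcal G$. Their number is $n=Nk+|\mathcal D||\mathcal G|$. Let $\eta$ collect $S$ and all other symbols in $\mathcal E$.

Put $n_{s,i}=|\phi_i^{-1}(s)|$ for $s\in\mathcal P$, and $n_{s,i}=|\phi_i^{-1}(s)|+|\mathcal G_i|$ for $s\in\mathcal D$. Then $n_{s,i}\le L$ and $\sum_{s,i}n_{s,i}=n$. At antenna $i$, select the first $n_{s,i}$ chips of period $s$. The noiseless part of these $n$ observations is $\sqrt\rho\,\Psi(\xi;\eta)$, where

$$\Psi_{l,s,i}=L^{-1/2}\sum_j[S_s]_{l,j}\,v_{s,j}h_{j,i},$$

with $v_{s,j}=0$ for inactive streams. The Jacobian determinant $\Delta=\det(\partial\Psi/\partial\xi)$ is a polynomial in independent standard Gaussian variables.

### A. The Jacobian

In $\Delta$, set $h_{j,i}=0$ whenever $j\notin\mathcal G_i$. The matrix becomes block diagonal with one block per antenna. Block $i$ contains the derivatives with respect to $h_{j,i}$ for $j\in\mathcal K$, and with respect to $v_{t,j}$ for $t\in\mathcal D$, $j\in\mathcal G_i$. Call its determinant $\Delta_i$. By Lemma 4(a), $\mathbb E\ln|\Delta|^2\ge\sum_i\mathbb E\ln|\Delta_i|^2$.

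For each $i$ separately, set $v_{s,j}=0$ in $\Delta_i$ whenever $s\ne\phi_i(j)$. The block splits into square blocks of sizes $n_{s,i}$, one for each period. By condition 2, the columns of each such block belong to distinct streams. By condition 1, the block therefore has the form $G/\sqrt L$ times a diagonal matrix of standard Gaussian variables, with $G$ standard Gaussian. Lemma 4 yields

$$\mathbb E\ln|\Delta|^2\ge-3NTL.\tag{37}$$

### B. The Entropies

By (37), $\Delta\ne0$ almost surely. The components of $\Psi$ have degree at most two in $\xi$. By Bézout's theorem, each point has at most $2^n$ preimages at which $\Delta\ne0$. The change-of-variables formula for a map that is at most $2^n$-to-one gives, as in [11],

$$\mathsf h(\Psi|\eta)\ge\mathsf h(\xi)+\mathbb E\ln|\Delta|^2-n\ln2 .$$

Adding independent noise does not decrease entropy. Given the selected observations, the unselected ones have at least the entropy of their noise. Since $\mathsf h(\xi)=n\ln(\pi e)$ and $n\le NTL$,

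$$\mathsf h(Y_{\mathcal E}|\eta)-\mathsf h(Z_{\mathcal E})\ge n\ln\rho-cL .$$

By the inequalities of Hadamard and Jensen,

$$\mathsf h(Y_{\mathcal E}|u_{\mathcal E},S)-\mathsf h(Z_{\mathcal E})=N\,\mathbb E\ln\det(I+A_{\mathcal E}^HA_{\mathcal E})\le Nk\ln(1+T\rho).$$

Subtracting gives $I(u_{\mathcal D};Y_{\mathcal E}|\eta)\ge|\mathcal D||\mathcal G|\ln\rho-cL$. This is the claim with the other symbols revealed. The claim for $R(\mathcal D|\mathcal P)$ follows from $\mathsf h(Y_{\mathcal E}|u_{\mathcal P},S)\ge\mathsf h(Y_{\mathcal E}|\eta)$. ∎

## Appendix E: Proofs of Propositions 2–4

### A. Proof of Proposition 2

Let $\mathcal P=[1,\tau]$ and $\mathcal D=\{t\}$. If $\tau=0$, then $f=0$ by (20). Otherwise (20) and (21) give

$$f\le\kappa_{\mathcal E}\le J\ell,\qquad f\le NL\ell,\qquad f\le N\big((\tau+1)L\ell-\kappa_{\mathcal E}\big).$$

Eliminating $\kappa_{\mathcal E}$ gives $f\le L\ell x_\tau$, with $x_\tau=\min\{\alpha,N,N(\tau+1)/(N+1)\}$. Lemma 1 gives the upper bound for (12). For the lower bound, activate $k=\lfloor Lx_\tau\rfloor$ streams throughout the block, in groups of size at most $\lceil k/N\rceil$. Then (22) holds and Lemma 3 applies.

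For $\mathcal D=[1,T]$ and $\mathcal P=\emptyset$, the same two bounds read

$$f\le(T-1)\kappa_{\mathcal D}\le(T-1)J\ell,\qquad f\le N(TL\ell-\kappa_{\mathcal D}).$$

They imply $f\le L\ell\,T\chi_{\rm opt}$. Conversely, $R([1,T]|\emptyset)\ge R([2,T]|\{1\})$. Activate $N$ groups of $\lfloor\min\{J/N,\ TL/(N+T-1)\}\rfloor$ streams throughout the block. Again (22) holds, and Lemma 3 gives (13). ∎

### B. Proof of Proposition 3

Inactive streams have level zero. Active streams satisfy

$$\mathbb E[\ell-p_{t,j}]\le\mathbb E(1-\ln|v_{t,j}|^2)^+\le c.$$

Hence $\mathbb E\kappa_{[1,t]}$ differs from $\ell\min\{k,tL\}$ by at most $cL$. By (20) and (21), $f_1=0$ and

$$\mathbb Ef_t\le\ell\min\{k,\ NL,\ N(tL-k)^+\}+cL .$$

Lemma 1 gives the upper bound. For $t\ge2$ with $tL\ge k$, groups of size at most $\min\{L,tL-k\}$ satisfy (22). Together they can contain $\min\{k,NL,N(tL-k)\}$ streams, so Lemma 3 gives the lower bound.

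Let $\Gamma(x)$ be the sum in (14). It is nonincreasing for $x\ge N$. For $0\le x\le N$ it is piecewise linear, and its slope decreases only at the points

$$y_t=\frac{tN}{N+1},\qquad 2\le t\le\min\{T,N+1\}.$$

We have $\Gamma(0)=0$. The endpoint $N$ is one of the $y_t$ if $T>N$, and $\Gamma(N)=0$ otherwise. Thus the maximum is attained at some $y_t$. Since $y_t\ge t-1$, we get $\Gamma(y_t)=(T-t+1)y_t$. For $\alpha\ge N$, this is $T$ times the term of (12) with $\tau=t-1$. Values $\tau>N$ do not increase (12), so the two maxima agree. ∎

### C. Proof of Proposition 4

Use the recursion in (11) for all $t\ge1$, starting from $k_0=0$. The first symbol of each stream is a Gaussian pilot. In stage $t$, the detector treats the pilots of the entering streams as interference.

Let $\hat h_j$ and $\delta_j$ be the estimate and the per-antenna error variance of stream $j$, and let $s_j$ be the $j$th column of $S_t/\sqrt L$. The symbols are independent and have zero mean. Therefore the signal of stream $j$ has signature $s_j\otimes\hat h_j$, and noise plus estimation error has covariance

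$$\Big(I_L+\rho\sum_{j\le k_t}\delta_js_js_j^H\Big)\otimes I_N .$$

The first $k_{t-1}$ columns of $A_{[1,t)}/\sqrt\rho$ are almost surely linearly independent, because at most $L$ streams enter in each period. Hence, almost surely as $\rho\to\infty$, $\hat h_j\to h_j$ and $\rho\delta_j$ stays bounded for all $j\le k_{t-1}$.

Let $\Pi$ project onto the orthogonal complement of the spreading sequences of the entering streams. Its rank is at least $\lceil k_{t-1}/N\rceil$. The vectors $\Pi s_j\otimes h_j$, $j\le k_{t-1}$, are almost surely linearly independent. To see that some maximal minor is a nonzero polynomial, split the streams evenly into $N$ groups and take $h_j$ to be the $i$th unit vector on group $i$.

It follows that the decorrelator applied after $\Pi$ has $\liminf\mathrm{SINR}_{t,j}/\rho>0$ almost surely. The same holds for the LMMSE detector, which maximizes the SINR among linear filters. Fatou's lemma gives

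$$\liminf_{\rho\to\infty}\frac{C_{\rm L}}{\ln\rho}\ge\frac1{LT}\sum_{t=1}^{T-1}k_t .$$

As in (23), $k_t\ge L\min\{\alpha,\lambda_t'\}-t$, where $\lambda_1'=1$ and $\lambda_{t+1}'=\lambda_t'+1-\lambda_t'/N$. Now $\lambda_1'>\lambda_1-1$ and $\lambda_2'=2-1/N\ge\lambda_2$, so $\lambda_t'\ge\lambda_t$ for all $t\ge2$. Comparison with (9) completes the proof. ∎
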